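# Exponential Inequalities, with Optimal Leading Constants, for Bounded U-statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For degenerate U-statistics of order two with bounded kernels and independent arguments, we prove a maximal exponential inequality of Giné–Latała–Zinn type with explicit constants. Its four leading constants are optimal, each given the preceding ones. The tail bound also holds for double Poisson integrals with bounded kernels.

## 1. Introduction

Let $U_n$ be a degenerate U-statistic of order two of independent random variables, with bounded kernels. Giné, Latała and Zinn [9] showed that its deviations at level $e^{-u}$ are governed by four terms, $C\sqrt u$, $Du$, $Bu^{3/2}$ and $Au^2$. Here $C$ is the standard deviation, $D$ an operator norm, $B$ a mixed $L^\infty(L^2)$ norm and $A$ the supremum norm of the kernels. Houdré and Reynaud-Bouret [11, Theorem 3.4] made the constants explicit: for all $\varepsilon,u>0$,

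$$\mathbb P\Big(U_n\ge 2(1+\varepsilon)^{3/2}C\sqrt u+c_2(\varepsilon)Du+c_3(\varepsilon)Bu^{3/2}+c_4(\varepsilon)Au^2\Big)\le 2.77e^{-u}. \tag{1.1}$$

For $\varepsilon=1$ the four coefficients are about $5.7$, $11.3$, $386$ and $375$. For every $\varepsilon$ they exceed $2$, $11$, $18$ and $6$. The central limit theorem suggests $\sqrt2$ for the first one. This value is approached in [11, Theorem 3.1], but at the price of a fifth term, which can dominate the others.

A version of (1.1) with smaller constants, proved along the same lines, is given in [10, Section 3.4]. The inequality of [9] has also been extended to higher orders [1], unbounded kernels [4], matrices [17] and Markov chains [8], and logarithmic gains are known for sparse chaoses [5]. Sharp constants are available in special situations. They are classical for Gaussian chaos ([13], [3, Example 2.12]), and Skórski [18] has obtained them for quadratic forms in sub-Gaussian variables whose variance equals their variance proxy. For i.i.d. variables and a single kernel, Major [15] proved a bound that is asymptotically sharp in terms of the $L^2$ norm, in a restricted range of deviations; it does not distinguish $C$ from $D$.

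Our aim is to find the best constants in the four-term inequality. We use symmetric versions $\rho\le 2D$ and $\bar B\le\sqrt2B$ of the two middle parameters, and show that for all $u>0$, with probability at least $1-e^{-u}$,

$$\max_{k\le n}U_k\le C\sqrt{2u}+\rho u+\Big(\frac{\sqrt2}{3}u^{3/2}+3u\Big)\bar B+\Big(\gamma u^2+\frac12u^{3/2}+2u\Big)A. \tag{1.2}$$

The constant $\gamma\approx0.0101$ is defined in (2.7). The first two terms are exactly those of the Gaussian chaos bound. The constants $\sqrt2$ and $1$ cannot be lowered. Given the constant $1$, neither can $\sqrt2/3$, and given these two, neither can $\gamma$ (Theorem 3.6). We make no such claim for the lower order terms. In the parameters of (1.1), the coefficients can be taken equal to $\sqrt2,2,5,3$, and the factor $2.77$ disappears.

The proof uses neither Talagrand's inequality nor symmetrization. We condition on the deviation event and study the successive conditional densities of the variables. Combining such a conditioning with the chain rule for entropy goes back to Marton [16] (see also Dembo [7]), and the densities are a discrete counterpart of the drift used by Lehec [14]. The resulting estimate is a mean-field term plus an error of Hilbert–Schmidt type. Augeri [2, Corollary 2.9] proved an estimate of this shape, with an unspecified constant, for the free energy of the Ising model.

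## 2. Background

Let $T_1,\dots,T_n$ be independent random variables, where $T_i$ has law $P_i$ on a measurable space $\mathcal X_i$. Let $\mathcal F_k=\sigma(T_1,\dots,T_k)$. For $j<i$, let $g_{i,j}$ be a bounded measurable function on $\mathcal X_i\times\mathcal X_j$ such that

$$\mathbb E(g_{i,j}(T_i,T_j)\mid T_i)=\mathbb E(g_{i,j}(T_i,T_j)\mid T_j)=0. \tag{2.1}$$

We also allow a linear part. Let $f_i$ be bounded measurable functions with $\mathbb Ef_i(T_i)=0$ and $f_i\le a$, where $a\ge0$. Put

$$U_k=\sum_{j<i\le k}g_{i,j}(T_i,T_j),\qquad S_k=\sum_{i\le k}f_i(T_i)+U_k .$$

By (2.1), both sequences are martingales. By Hoeffding's decomposition, every centered statistic of order two with bounded kernels has the form $S_n$.

It is convenient to gather the kernels into one. Set $g_{j,i}(y,x)=g_{i,j}(x,y)$ and $g_{i,i}=0$. Let $\mathcal X$ be the disjoint union of the $\mathcal X_i$, and let $\mu$ be the measure equal to $P_i$ on $\mathcal X_i$. Let $g$ be the symmetric function on $\mathcal X^2$ equal to $g_{i,j}$ on $\mathcal X_i\times\mathcal X_j$. *Unless otherwise specified, integrals are taken with respect to $\mu$ or $\mu\otimes\mu$.* Define

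$$\begin{gathered}A=\sup|g|,\qquad \bar B^2=\sup_x\int g(x,y)^2\mu(dy),\qquad C^2=\frac12\iint g^2,\\ \rho=\sup\Big\{\iint g(x,y)v(x)v(y):\int v^2\le1\Big\}.\end{gathered} \tag{2.2}$$

Thus $\rho\ge0$ and $C^2=\operatorname{Var}U_n$. We write $s^2=\sum_i\mathbb Ef_i(T_i)^2$ and $\sigma^2=s^2+C^2=\operatorname{Var}S_n$. The parameters of [11] are $A$, $C$ and

$$B^2=\sup_{i,\,x\in\mathcal X_i}\max\Big\{\sum_{j<i}\mathbb Eg_{i,j}(x,T_j)^2,\ \sum_{j>i}\mathbb Eg_{i,j}(x,T_j)^2\Big\},$$

$$D=\sup\Big\{\sum_{j<i}\mathbb E\big(g_{i,j}(T_i,T_j)v(T_i)w(T_j)\big):\int v^2\le1,\ \int w^2\le1\Big\}.$$

It follows from the definitions that

$$\bar B\le\sqrt2\,B,\qquad\rho\le2D. \tag{2.3}$$

We need three standard facts (see [3, Chapters 2 and 4]). The first is the entropy inequality: if $q$ is a probability density with respect to a probability measure $P$ and $F$ is bounded, then

$$\int Fq\,dP\le\int q\log q\,dP+\log\int e^F dP. \tag{2.4}$$

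The other two are the computations behind Bernstein's inequality:

$$e^y\le1+y+\frac{y^2}{2(1-c/3)}\qquad(y\le c,\ 0\le c<3), \tag{2.5}$$

$$\inf_{0<\lambda<3/b}\Big\{\frac u\lambda+\frac{\lambda v}{2(1-\lambda b/3)}\Big\}=\sqrt{2uv}+\frac{bu}3\qquad(u,v\ge0,\ b>0). \tag{2.6}$$

Finally, let $\phi(q)=q\log q-q+1$ for $q\ge0$, and

$$\gamma=\sup_{q>1}\ \frac{\frac12(q-1)^2-\phi(q)-\frac{\sqrt2}{3}\phi(q)^{3/2}}{\phi(q)^2}. \tag{2.7}$$

Numerically, $\gamma\approx0.0101$. The proofs use only the following bounds.

**Lemma 2.1.** $1/100<\gamma\le1/18$.

**Proof.** At $q=51$ we have $\phi(q)=150.523\ldots$, and the quotient in (2.7) equals $0.01010\ldots$. For the upper bound, Young's inequality gives $\lambda(q-1)\le\phi(q)+e^\lambda-1-\lambda$. By (2.5) and (2.6), $q-1\le\sqrt{2\phi(q)}+\phi(q)/3$. Squaring this for $q>1$ gives $\gamma\le1/18$. □

## 3. Exponential Inequalities

Here is the main result.

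**Theorem 3.1.** *In the setting of Section 2, let*

$$\Gamma(u)=\sigma\sqrt{2u}+\Big(\rho+\frac a3\Big)u+\Big(\frac{\sqrt2}{3}u^{3/2}+3u\Big)\bar B+\Big(\gamma u^2+\frac12u^{3/2}+2u\Big)A .$$

*Every event $E\in\mathcal F_n$ with $\mathbb P(E)=e^{-u}$ satisfies*

$$\mathbb E(S_n\mid E)\le\Gamma(u). \tag{3.1}$$

*Moreover, for all $u>0$,*

$$\mathbb P\Big(\max_{k\le n}S_k>\Gamma(u)\Big)\le e^{-u}. \tag{3.2}$$

*If $u\le1$, both statements hold with $\sigma\sqrt{2u}$ in place of $\Gamma(u)$.*

Taking $f_i=0$ and $a=0$ gives (1.2). Taking $g=0$ gives Bernstein's inequality with its usual constants. When $\sigma>0$, the function $\Gamma$ is strictly increasing, so "$>$" can be replaced by "$\ge$" in (3.2) by letting $u'\uparrow u$. The same remark applies to the next statement, which improves every constant of (1.1), whatever the value of $\varepsilon$.

**Corollary 3.2.** *For bounded kernels satisfying (2.1) and all $u>0$,*

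$$\mathbb P\Big(\max_{k\le n}U_k>C\sqrt{2u}+2Du+5Bu^{3/2}+3Au^2\Big)\le e^{-u}.$$

Before turning to the proofs, we describe the conditioned measure. Fix an event $E=\{(T_1,\dots,T_n)\in E'\}$ of probability $e^{-u}$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Set

$$p_i(x_1,\dots,x_i)=\mathbb P\big((x_1,\dots,x_i,T_{i+1},\dots,T_n)\in E'\big),\qquad Z_i=p_i(T_1,\dots,T_i).$$

On $\mathcal F_i$, the measure $\mathbb Q$ has density $e^uZ_i$. Hence, $\mathbb Q$-almost surely, all the $Z_i$ are positive and $Z_n=1$. Define a random function $q$ on $\mathcal X$ by

$$q(x)=\frac{p_i(T_1,\dots,T_{i-1},x)}{Z_{i-1}},\qquad x\in\mathcal X_i .$$

Its restriction to $\mathcal X_i$ is $\mathcal F_{i-1}$-measurable, and $Q_i=qP_i$ is the conditional law of $T_i$ given $\mathcal F_{i-1}$ under $\mathbb Q$.

Let $u_i=-\log Z_i\ge0$. These variables belong to $L^2(\mathbb Q)$, because $z\log^2z$ is bounded on $[0,1]$. We have

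$$u_0=u,\qquad u_n=0,\qquad u_{i-1}-u_i=\log q(T_i),\qquad \log q\le u_{i-1}\ \text{ on }\mathcal X_i, \tag{3.3}$$

where the last inequality comes from $p_i\le1$. Put

$$H_i=\int\phi(q)\,dP_i=\int q\log q\,dP_i=\mathbb E_{\mathbb Q}(u_{i-1}-u_i\mid\mathcal F_{i-1}),\qquad H=\sum_iH_i=\int\phi(q).$$

Telescoping gives

$$\mathbb E_{\mathbb Q}H=u. \tag{3.4}$$

The first lemma compares $S_n$ with the mean and the second moment of the kernels under the random product measure $\bigotimes_iQ_i$. Let

$$M=\frac12\iint g(x,y)q(x)q(y),\qquad W=\frac12\iint g(x,y)^2q(x)q(y).$$

**Lemma 3.3.** *If $b=\max(a,A)>0$, then*

$$\mathbb E_{\mathbb Q}S_n\le\mathbb E_{\mathbb Q}M+\sqrt{2u\,(s^2+\mathbb E_{\mathbb Q}W)}+\frac{bu}3 .$$

**Proof.** Fix $0<\lambda<3/b$ and an index $i$. For $x\in\mathcal X_i$, let

$$X_i(x)=\sum_{j<i}g(x,T_j),\qquad\Lambda_i(x)=\sum_{j<i}\log\int e^{\lambda g(x,y)}Q_j(dy).$$

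These functions are bounded and $\mathcal F_{i-1}$-measurable. For each fixed $x$, conditioning successively on $\mathcal F_{i-2},\dots,\mathcal F_0$ gives

$$\mathbb E_{\mathbb Q}\,e^{\lambda X_i(x)-\Lambda_i(x)}=1. \tag{3.5}$$

This is the usual exponential compensation of an adapted sum, as in [6].

Apply (2.4) with $P=P_i$ and $F=\lambda f_i+\lambda X_i-\Lambda_i$, and take expectations. By Jensen's inequality, Fubini's theorem and (3.5),

$$\mathbb E_{\mathbb Q}\int F\,dQ_i\le\mathbb E_{\mathbb Q}H_i+\log\int\mathbb E_{\mathbb Q}e^{F(x)}P_i(dx)=\mathbb E_{\mathbb Q}H_i+\log\int e^{\lambda f_i}dP_i .$$

Now $\int(f_i+X_i)\,dQ_i=\mathbb E_{\mathbb Q}(S_i-S_{i-1}\mid\mathcal F_{i-1})$. Summing over $i$, and using (3.4) and $\log t\le t-1$, we obtain

$$\lambda\,\mathbb E_{\mathbb Q}S_n\le u+\sum_i\int(e^{\lambda f_i}-1)\,dP_i+\mathbb E_{\mathbb Q}\sum_{j<i}\iint(e^{\lambda g}-1)\,dQ_i\,dQ_j .$$

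By (2.5) with $c=\lambda b$, the right-hand side is at most

$$u+\lambda\,\mathbb E_{\mathbb Q}M+\frac{\lambda^2(s^2+\mathbb E_{\mathbb Q}W)}{2(1-\lambda b/3)}.$$

Divide by $\lambda$ and apply (2.6). □

Since $M$ and $W$ are quadratic in $q$, one would like to control the second moment of $H$. However, very large values of $q$ can prevent $H$ from concentrating around $u$. We therefore truncate $\phi$, at a level that leaves the constant $\gamma$ unchanged. Let

$$L=(2\gamma)^{-1/2},\qquad\psi(q)=\min\{\phi(q),\,L(q-1)_+\},\qquad \alpha(q)=\begin{cases}q-1,&q\le1,\\ \sqrt{2\phi(q)},&q>1.\end{cases}$$

By Lemma 2.1, $3\le L<7.1$.

**Lemma 3.4.** *For all real numbers $q,q'\ge0$,*

$$\alpha(q)^2\le2\phi(q),\qquad 2(\sqrt q-1)_+^2\le\psi(q)\le\phi(q), \tag{3.6}$$

$$\big|(q-1)(q'-1)-\alpha(q)\alpha(q')\big|\le\frac{|\alpha(q)|\psi(q')+|\alpha(q')|\psi(q)}3+2\gamma\,\psi(q)\psi(q'), \tag{3.7}$$

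$$q\log^2q\le(L+3)\phi(q)+2(\log q)_+\big(\phi(q)-\psi(q)\big). \tag{3.8}$$

**Proof.** We have $\phi(1)=\phi'(1)=0$ and $\phi''(q)=1/q$. Hence $2\phi(q)\ge(q-1)^2$ on $[0,1]$, and the reverse inequality holds on $[1,\infty)$. This gives $\alpha^2\le2\phi$. It also shows that $|\alpha(q)|\le|q-1|$, while $\alpha(q)$ has the sign of $q-1$.

On $[1,\infty)$, the function $2(\sqrt q-1)^2$ vanishes to first order at $1$ and has second derivative $q^{-3/2}\le1/q$. It is therefore at most $\phi(q)$. It is also at most $2(q-1)\le L(q-1)$. This proves (3.6).

For (3.7), we first check that

$$(q-1)^2\le\alpha(q)^2+\tfrac23|\alpha(q)|\psi(q)+2\gamma\psi(q)^2 .$$

For $q\le1$ this is an equality. For $q>1$ it follows from the definition of $\gamma$ if $\psi(q)=\phi(q)$, and from $2\gamma L^2=1$ otherwise. With $\delta=1/9-2\gamma\ge0$, it can be written as

$$(q-1)^2+\delta\psi(q)^2\le\big(|\alpha(q)|+\psi(q)/3\big)^2 .$$

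The Cauchy–Schwarz inequality in $\mathbb R^2$ then yields

$$|q-1||q'-1|+\delta\psi(q)\psi(q')\le\big(|\alpha(q)|+\psi(q)/3\big)\big(|\alpha(q')|+\psi(q')/3\big).$$

The left-hand side of (3.7) equals $|q-1||q'-1|-|\alpha(q)\alpha(q')|$, so expanding the product proves (3.7).

For (3.8), the case $q=0$ is trivial, so write $q=e^\ell$. Then

$$\phi(q)=\int_0^\ell te^t\,dt,\qquad q\ell^2=2\phi(q)+\int_0^\ell t^2e^t\,dt .$$

It follows that $q\ell^2\le(2+\ell_+)\phi(q)$, which settles the case $\ell\le L+1$. If $\ell>L+1$, then $\phi(q)\ge(\ell-1)(q-1)$ gives $\psi(q)\le L\phi(q)/(\ell-1)$. Thus

$$2\ell\big(\phi(q)-\psi(q)\big)\ge\frac{2\ell}{\ell-1}(\ell-1-L)\phi(q)\ge(\ell-1-L)\phi(q),$$

and the right-hand side of (3.8) is at least $(\ell+2)\phi(q)$. □

We return to the random function $q$, and set $K_i=\int\psi(q)\,dP_i$ and $K=\sum_iK_i=\int\psi(q)$. The point of the next lemma is that $u^2$ appears with coefficient one.

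**Lemma 3.5.** $\mathbb E_{\mathbb Q}K\le u$ *and* $\mathbb E_{\mathbb Q}K^2\le u^2+(L+3)u$.

**Proof.** The variable $K_i$ is $\mathcal F_{i-1}$-measurable and $0\le K_i\le H_i$. So $K_i\in L^2(\mathbb Q)$, and the first bound follows from (3.4).

Let $R_i=u_i+K_1+\dots+K_i$. By (3.3), $R_0=u$, $R_n=K$ and $R_i=R_{i-1}+K_i-\log q(T_i)$. Therefore

$$\mathbb E_{\mathbb Q}(R_i^2-R_{i-1}^2\mid\mathcal F_{i-1})=-2R_{i-1}(H_i-K_i)+K_i^2-2K_iH_i+\int q\log^2q\,dP_i .$$

On $\mathcal X_i$ we have $(\log q)_+\le u_{i-1}\le R_{i-1}$. By (3.8), the last integral is thus at most $(L+3)H_i+2R_{i-1}(H_i-K_i)$. Since $K_i^2\le2K_iH_i$, we get

$$\mathbb E_{\mathbb Q}(R_i^2-R_{i-1}^2\mid\mathcal F_{i-1})\le(L+3)H_i .$$

Sum over $i$ and use (3.4). □

**Proof of Theorem 3.1.** We may assume that $\sigma>0$, which implies $\max(a,A)>0$. If $u\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E(S_n\mid E)=e^u\,\mathbb E\big(S_n(\mathbb 1_E-e^{-u})\big)\le\sigma\sqrt{e^u-1}\le\sigma\sqrt{2u}.$$

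Suppose now that $u>1$, and let $r=\sqrt{u^2+(L+3)u}$. We bound the two expectations in Lemma 3.3.

By (2.1), $M=\frac12\iint g(x,y)(q(x)-1)(q(y)-1)$. Write $\alpha_x=\alpha(q(x))$ and $\psi_x=\psi(q(x))$. Then (3.7) and the symmetry of $g$ give

$$M\le\frac12\iint g(x,y)\alpha_x\alpha_y+\frac13\iint|g(x,y)|\,|\alpha_y|\,\psi_x+\gamma\iint|g(x,y)|\,\psi_x\psi_y .$$

By (3.6), $\int\alpha_x^2\le2H$. Use the definition of $\rho$ in the first term, and the Cauchy–Schwarz inequality in $y$ in the second. This gives

$$M\le\rho H+\tfrac13\bar B\sqrt{2H}\,K+\gamma AK^2 .$$

From (3.4), Lemma 3.5 and the Cauchy–Schwarz inequality under $\mathbb Q$,

$$\mathbb E_{\mathbb Q}M\le\rho u+\tfrac13\bar B\sqrt{2u}\,r+\gamma Ar^2. \tag{3.9}$$

Next let $w=(\sqrt q-1)_+$. Then $\sqrt q\le1+w$, and $\int w^2\le K/2$ by (3.6). The triangle inequality in $L^2(\mu\otimes\mu)$ gives

$$\sqrt{2W}\le\|g\|_2+2\|g(x,y)w(x)\|_2+\|g(x,y)w(x)w(y)\|_2\le\sqrt2\,C+\bar B\sqrt{2K}+\tfrac12AK .$$

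Taking norms in $L^2(\mathbb Q)$ and using Lemma 3.5, we find $\sqrt{2\mathbb E_{\mathbb Q}W}\le\sqrt2C+\bar B\sqrt{2u}+Ar/2$. Since $\sigma^2=s^2+C^2$, the triangle inequality in $\mathbb R^2$ yields

$$\sqrt{2u(s^2+\mathbb E_{\mathbb Q}W)}\le\sigma\sqrt{2u}+\sqrt2\,\bar Bu+\tfrac12Ar\sqrt u. \tag{3.10}$$

Lemma 3.3, (3.9) and (3.10) show that

$$\mathbb E_{\mathbb Q}S_n\le\sigma\sqrt{2u}+\Big(\rho+\frac a3\Big)u+\Big(\frac{r\sqrt{2u}}3+\sqrt2\,u\Big)\bar B+\Big(\gamma r^2+\frac{r\sqrt u}2+\frac u3\Big)A .$$

As $u>1$ and $L<7.1$,

$$r-u=\sqrt u\,\big(\sqrt{u+L+3}-\sqrt u\big)\le\big(\sqrt{L+4}-1\big)\sqrt u\le\tfrac73\sqrt u .$$

Also $\gamma(L+3)=\sqrt{\gamma/2}+3\gamma\le1/3$, by Lemma 2.1. The coefficient of $\bar B$ is thus at most $\frac{\sqrt2}3u^{3/2}+\frac{16\sqrt2}9u$, and that of $A$ is at most $\gamma u^2+\frac12u^{3/2}+\frac{11}6u$. Since $16\sqrt2/9<3$ and $11/6<2$, this proves (3.1).

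For (3.2), let $\tau$ be the first $k$ such that $S_k>\Gamma(u)$, and let $E=\{\tau\le n\}$. Suppose that $\mathbb P(E)=e^{-v}$ with $v<u$. The martingale property gives

$$\mathbb E(S_n\mathbb 1_E)=\sum_{k\le n}\mathbb E(S_k\mathbb 1_{\tau=k})>\Gamma(u)\,\mathbb P(E).$$

This contradicts $\mathbb E(S_n\mid E)\le\Gamma(v)\le\Gamma(u)$. For $u\le1$, the same argument applies to $\sigma\sqrt{2u}$. □

**Proof of Corollary 3.2.** For $u\le1$, use the last assertion of Theorem 3.1. For $u>1$, use (2.3) together with $\sqrt2(\sqrt2/3+3)<5$ and $\gamma+5/2<3$. □

We now make the optimality of the constants precise. Call $(c_1,c_2,c_3,c_4)\in[0,\infty)^4$ *admissible* if the following holds. For every $\varepsilon>0$ there exist $\kappa$ and $u_0$ such that, with $c_i'=c_i+\varepsilon$,

$$\mathbb P\big(U_n>c_1'C\sqrt u+c_2'\rho u+c_3'\bar Bu^{3/2}+c_4'Au^2\big)\le\kappa e^{-u} \tag{3.11}$$

for all $u\ge u_0$ and all degenerate U-statistics as in Section 2. The lower bounds below therefore survive an arbitrary constant prefactor and a restriction to large $u$.

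**Theorem 3.6.** *The quadruple $(\sqrt2,\,1,\,\sqrt2/3,\,\gamma)$ is admissible. Conversely, every admissible quadruple satisfies:*

- $c_1\ge\sqrt2$ *and* $c_2\ge1$;
- *if $c_2=1$, then* $c_3\ge\sqrt2/3$;
- *if $c_2=1$ and $c_3=\sqrt2/3$, then* $c_4\ge\gamma$.

*If $\rho,\bar B$ are replaced by $D,B$ in (3.11), then necessarily $c_1\ge\sqrt2$ and $c_2\ge2$. Hence the first two constants of Corollary 3.2 are also optimal.*

**Proof.** The first assertion follows from (1.2). In the rest of the proof, the $\epsilon_i$ are independent random signs and the $G_k$ are independent standard normal variables.

For $U_{2m}=\sum_{k\le m}\epsilon_{2k-1}\epsilon_{2k}$, we have $C=\sqrt m$ and $A=B=\bar B=D=\rho=1$. Letting $m\to\infty$ in either version of (3.11) gives $\mathbb P(G_1>c_1'\sqrt u)\le\kappa e^{-u}$ for all $u\ge u_0$. Hence $c_1\ge\sqrt2$.

Next, let the $T_i$ be Bernoulli variables with parameter $p=\theta/n$, and let $g_{i,j}(x,y)=(x-p)(y-p)$. Then $A\le1$, $\bar B^2\le\theta$, $C\le\theta$ and $\rho\le\theta$. As $n\to\infty$, $U_n$ converges in law to $Y=\frac12((N-\theta)^2-N)$, where $N$ is Poisson with mean $\theta$. So (3.11) implies

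$$\mathbb P\big(Y>c_1'\theta\sqrt u+c_2'\theta u+c_3'\sqrt\theta\,u^{3/2}+c_4'u^2\big)\le\kappa e^{-u}.$$

Fix $q>1$ and $t>\phi(q)$, take $u=t\theta$, and let $\theta\to\infty$. The threshold is $\theta^2(c_2't+c_3't^{3/2}+c_4't^2)+O(\theta^{3/2})$. By Stirling's formula, the event $\{N=\lceil q\theta\rceil\}$ has probability $e^{-\theta\phi(q)+O(\log\theta)}$, which eventually exceeds $\kappa e^{-u}$. The value of $Y$ on this event, namely $\theta^2(q-1)^2/2+O(\theta)$, must then be at most the threshold. Letting $t\downarrow\phi(q)$ and $\varepsilon\downarrow0$, we obtain

$$\tfrac12(q-1)^2\le c_2\phi(q)+c_3\phi(q)^{3/2}+c_4\phi(q)^2\qquad\text{for all }q>1 .$$

As $q\downarrow1$, the left-hand side equals $\phi(q)+\frac{\sqrt2}3\phi(q)^{3/2}+O(\phi(q)^2)$. This gives the assertions on $c_2$ and $c_3$. The assertion on $c_4$ follows from (2.7).

Finally, split the indices into $m$ consecutive blocks of length $l$. Let $g_{i,j}(\epsilon_i,\epsilon_j)=\epsilon_i\epsilon_j/l$ when $i$ and $j$ lie in adjacent blocks, and $g_{i,j}=0$ otherwise. Then $A=B^2=1/l$, $C^2=m-1$ and $D\le1$. As $l\to\infty$, the version of (3.11) with $D$ and $B$ gives

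$$\mathbb P\Big(\sum_{k<m}G_kG_{k+1}>c_1'\sqrt{mu}+c_2'u\Big)\le\kappa e^{-u}.$$

Fix $0<t<1$. As $u\to\infty$, the event that $G_1,\dots,G_m$ all exceed $\sqrt{2tu/m}$ has probability $e^{-tu(1+o(1))}$. On it, the sum exceeds $2tu(m-1)/m$. Hence $c_2'\ge2t(m-1)/m$, and so $c_2\ge2$. □

As an illustration, we revisit the histogram example of [11]. Let the $T_i$ be uniform on $\{1,\dots,d\}$, and let $g_{i,j}(x,y)=d\,\mathbb 1_{x=y}-1$. Then

$$A=d-1,\qquad\bar B^2=(n-1)(d-1),\qquad C^2=\binom n2(d-1),\qquad\rho\le n-1 .$$

Pearson's statistic is $\chi^2=d-1+2U_n/n$. By Theorem 3.1, for all $n,d\ge2$ and $u>0$,

$$\mathbb P\Big(\chi^2>d-1+2\sqrt{(d-1)u}+2u+7\sqrt{\frac dn}\,u^{3/2}+6\,\frac dn\,u^2\Big)\le e^{-u}.$$

As $n\to\infty$, the threshold tends to the Laurent–Massart bound [13] for the chi-square law with $d-1$ degrees of freedom, with no loss in the constants.

## 4. The Poisson framework

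Let $N$ now be a Poisson process on a measurable space $\mathcal X$, with $\sigma$-finite intensity $\mu$. Let $g$ be a symmetric measurable function on $\mathcal X^2$, and define $A,\bar B,C,\rho$ by (2.2). When $C<\infty$, let $Z=\frac12I_2(g)$, where $I_2$ is the double Wiener–Itô integral with respect to $N-\mu$. Then $\mathbb EZ^2=C^2$ (see [12, Chapter 12]).

**Theorem 4.1.** *Assume that $A$, $\bar B$ and $C$ are finite. For all $u>0$,*

$$\mathbb P\Big(Z>C\sqrt{2u}+\rho u+\Big(\frac{\sqrt2}{3}u^{3/2}+3u\Big)\bar B+\Big(\gamma u^2+\frac12u^{3/2}+2u\Big)A\Big)\le e^{-u}.$$

*If $u\le1$, the threshold can be replaced by $C\sqrt{2u}$.*

**Proof.** Suppose first that $0<\theta=\mu(\mathcal X)<\infty$. Let $m(x)=\int g(x,y)\mu(dy)$ and $\bar m=\int m\,d\mu$. If the $x_k$ are the points of $N$, then

$$Z=\sum_{l<k}g(x_k,x_l)-\sum_km(x_k)+\frac{\bar m}2 .$$

Add a point $\partial$ to $\mathcal X$, and extend $g$ and $m$ by zero. For $n>\theta$, let $T_1,\dots,T_n$ be i.i.d. with law $\nu=\mu/n+(1-\theta/n)\delta_\partial$. The kernel

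$$g_n(x,y)=g(x,y)-\frac{m(x)+m(y)}n+\frac{\bar m}{n^2}$$

satisfies (2.1), and its U-statistic is

$$U_n=\sum_{j<i}g(T_i,T_j)-\frac{n-1}n\sum_im(T_i)+\frac{n-1}{2n}\,\bar m .$$

The number of $T_i$ different from $\partial$ is binomial with mean $\theta$. Given this number, these points are i.i.d. with law $\mu/\theta$. Hence $U_n$ converges in law to $Z$.

We next compare the parameters of $U_n$ with those of $Z$. Since $\sup|g_n-g|=O(1/n)$, we have $A_n\le A+O(1/n)$ and $\bar B_n\le\bar B+O(n^{-1/2})$. Since $g_n$ is an orthogonal projection of $g$ in $L^2(\nu\otimes\nu)$, we have $C_n\le C$.

To bound $\rho_n$, let $\sum_i\int v_i^2d\nu\le1$. Put $\bar v_i=v_i-\int v_i\,d\nu$ and $V=\sum_i\bar v_i$. Then $\sum_i\int\bar v_i^2d\mu\le n$ and $\int V^2d\mu\le n^2$. Consequently,

$$\sum_{i\ne j}\iint g_n\,v_i\otimes v_j\,d\nu\,d\nu=\frac1{n^2}\iint g\,\Big(V\otimes V-\sum_i\bar v_i\otimes\bar v_i\Big)d\mu\,d\mu\le\rho+\frac{\sqrt2\,C}n .$$

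Thus $\rho_n\le\rho+\sqrt2C/n$. Theorem 3.1 and the portmanteau theorem give the result when $\mu$ is finite.

In general, restrict $g$ to $\mathcal Y_k\times\mathcal Y_k$, where the sets $\mathcal Y_k$ have finite measure and increase to $\mathcal X$. This increases none of the four parameters, and the corresponding integrals converge to $Z$ in $L^2$. □

For a Poisson process on the half-line with continuous compensator, the iterated integral of $f$ over $\{0\le x<y\le t\}$ corresponds to $g(x,y)=f(x\wedge y,x\vee y)$ on $[0,t]^2$. The inequalities (2.3) remain true for the parameters $B$ and $D$ of [11, Section 4]. Therefore [11, Theorem 4.2] also holds with the constants $\sqrt2,2,5,3$, and with $e^{-u}$ on the right-hand side.

## 5. Concluding Remarks

A decoupled statistic $\sum_{i,j}h_{i,j}(T_i,T'_j)$ with bounded degenerate kernels is a U-statistic of $2n$ independent variables, for which $\bar B=B$ and $\rho=D$. So (1.2) applies to the statistics of [9] with their original parameters. Lower tails are obtained by changing the sign of the kernels. For $U_n$ this affects only $\rho$, which is a one-sided spectral quantity.

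We have not optimized the lower order terms $3\bar Bu$ and $(\frac12u^{3/2}+2u)A$. Theorem 3.6 concerns universal constants in a four-term bound. For a particular kernel, and especially far in the Poisson regime, logarithmic improvements remain possible.

The argument is specific to order two, because (3.5) uses the fact that $X_i(x)$ is a sum of functions of one variable. We do not know the best constants in the higher order inequalities of [1].
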